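# Global saddle points of augmented Lagrangians for almost every right-hand side: sharp smoothness and the size of the penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex programs with $n\ge2$ variables and $m$ inequality constraints whose right-hand side ranges over a cube, assuming feasibility, a lower bound on the objective and a bounded level set. Let the objective and the constraints have Hölder smoothness of orders $\ell\ge2$ and $k\ge2$. We prove that the quadratic augmented Lagrangian of every such problem has a global saddle point for almost every right-hand side if and only if either $k\ge n$, or $\ell\ge2n$ together with $m=1$ or $k\ge n-1$. No constraint qualification, second-order condition or uniqueness of solutions is assumed. For $k>n$, the right-hand sides that need a penalty parameter larger than $c$ have measure $O(c^{-(k-n)/(2k-2)})$, and this exponent is optimal for twice continuously differentiable objectives. The same criterion and exponent govern the final penalty parameter of the classical multiplier algorithm with globally solved subproblems. For exponential and modified barrier Lagrangians, global saddle points can be absent on a set of positive measure even when the data are infinitely differentiable.

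**Keywords** Augmented Lagrangian function · Global saddle point · Multiplier algorithm · Nonconvex optimization · Perturbation function · Sard's theorem

## 1 Introduction

This paper is concerned with the family of global optimization problems

$$(P_u)\qquad \min f(x)\quad\text{s.t. } g_i(x)\le u_i,\ i=1,\dots,m,$$

where $x\in\mathbb R^n$, $n\ge2$, and $f$ and $g=(g_1,\dots,g_m)$ are continuously differentiable. The optimal value $\beta(u)$, taken to be $+\infty$ when $(P_u)$ is infeasible, is the perturbation function.

Without convexity, the ordinary Lagrangian $f(x)+\lambda^T(g(x)-u)$ may leave a duality gap. The remedy of Hestenes [12], Powell [13] and Rockafellar [14] is the quadratic augmented Lagrangian

$$L_Q(x,\lambda,c)=f(x)+\frac1{2c}\sum_{i=1}^m\Big(\max\{0,\lambda_i+c(g_i(x)-u_i)\}^2-\lambda_i^2\Big).$$

If $L_Q$ has a global saddle point, the gap closes at a finite penalty parameter $c$ and the dual optimum is attained.

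Rockafellar [14] characterized such saddle points by a quadratic lower bound on $\beta$, and verified the bound under second-order sufficiency and uniqueness of the solution. Sun, Li and McKinnon [18] treated further types of augmented Lagrangians. Wang and Li [19] arranged these into three classes and allowed several solutions, provided that all of them are local saddle points with one common multiplier. Extensions to cone constraints and general localization principles are given in [6,8,16]. These criteria involve the unknown solutions or the unknown function $\beta$, so one would like to know how often they hold.

Saddle points are known to exist for a dense set of right-hand sides [15]. Spingarn and Rockafellar [17] showed that, for $f\in C^2$ and $g\in C^n$, the second-order conditions hold after almost every perturbation of both the right-hand side and the objective; see [10] for semialgebraic problems. When only $u$ varies, second-order sufficiency can fail for every $u$, for instance because of a continuous symmetry. Our first objective is to determine exactly how much smoothness guarantees a global saddle point for almost every $u$.

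A related question arises for algorithms. The global convergence theorems of [19] need no constraint qualification, but they drive $c$ to infinity. Convergence with bounded $c$ is usually derived from second-order sufficiency [3,11], and bounded multipliers and penalty parameters require a solution of the augmented dual problem [7]. Our second objective is to determine how large $c$ must be for all but a small fraction of the right-hand sides.

We work under the boundedness assumptions of [19], with $u$ in a cube of feasible right-hand sides. Let $f$ and $g$ have Hölder smoothness of orders $\ell\ge2$ and $k\ge2$. We prove that every such problem has a global saddle point for almost every $u$ if and only if

$$k\ge n,\qquad\text{or}\qquad \ell\ge2n\ \text{ and }\ (m=1\ \text{ or }\ k\ge n-1).\tag{S}$$

In three variables, for example, $f\in C^2$, $g\in C^3$ suffices, and so does $f\in C^6$, $g\in C^2$. But there is a problem with $f\in C^5$, $g\in C^2$ that has no global saddle point for almost every $u$. Sufficiency of $k\ge n$ is a combination of known forms of the theorems of Sard and Alexandrov. The new parts are the second alternative, under which constraint qualifications can fail for every $u$, and the necessity of (S).

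For $k>n$, we show that the right-hand sides with no saddle point at penalty $c$ have measure $O(c^{-\theta})$, where

$$\theta=\frac{k-n}{2k-2},$$

and that no larger exponent is valid for all $f\in C^2$. The proof rests on a second-order version of Yomdin's quantitative Sard theorem [21,22].

The rest of the paper proceeds as follows. Section 2 relates saddle points to the perturbation function. Criterion (S) is proved in Sect. 3, and the exponent $\theta$ is obtained in Sect. 4. Both results are transferred to the classical multiplier algorithm in Sect. 5. Section 6 deals with the other augmented Lagrangians of [19].

## 2 Augmented Lagrangian functions and the perturbation function

We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $\mathbf 1=(1,\dots,1)^T$, and meas for Lebesgue outer measure. The letter $C$ denotes constants that may depend on the problem but not on $u$.

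For real $k>1$, let $\mathrm{Lip}(k)$ be the class of functions whose derivatives of order $\lceil k\rceil-1$ exist and are locally Hölder continuous with exponent $k-\lceil k\rceil+1$. For an integer $k$, this is $C^{k-1,1}$, which contains $C^k$.

### 2.1 Kernels and saddle points

**Assumption 1** $f_*=\inf_{x\in\mathbb R^n}f(x)>-\infty$.

**Assumption 2** $(P_0)$ is feasible, and for some $\alpha>0$ the set
$$K=\{x\mid g(x)\le\alpha\mathbf 1,\ f(x)\le\beta(0)\}$$
is bounded.

Both follow from the hypotheses of [19, Theorem 12], and they are in force throughout. Put $U=(0,\alpha)^m$. For $u\in U$, problem $(P_u)$ has solutions, and all of them lie in the compact set $K$. Hence $\beta$ is lower semicontinuous on $U$. It is also nonincreasing in each variable.

The augmented Lagrangians in all three classes of [19] have the form

$$L_P(x,\lambda,c)=f(x)+\frac1c\sum_{i=1}^mP\big(c(g_i(x)-u_i),\lambda_i\big).$$

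The kernel $P(s,t)$ is defined for $t\ge0$. For some $a\in(0,+\infty]$, it is continuously differentiable in $s<a$ and equals $+\infty$ for $s\ge a$. It satisfies:

$(K_1)$ $P(\cdot,t)$ is nondecreasing, $P(0,t)=0$, $P(s,0)\ge0$, and $P(s,t)\to+\infty$ as $t\to+\infty$ for $s>0$.

The function $L_Q$ corresponds to the kernel $\frac12(\max\{0,s+t\}^2-t^2)$.

**Definition 1** A pair $(x^*,\lambda^*)$ with $\lambda^*\ge0$ is a global saddle point of $L_P$ for $c>0$ if
$$L_P(x^*,\lambda,c)\le L_P(x^*,\lambda^*,c)\le L_P(x,\lambda^*,c)\qquad\forall\,x\in\mathbb R^n,\ \lambda\ge0.$$

The following observation is standard; see [14,19].

**Lemma 1** *Let $u\in U$ and $\lambda^*\ge0$. Then $(x^*,\lambda^*)$ is a global saddle point if and only if $x^*$ solves $(P_u)$ and $\inf_xL_P(x,\lambda^*,c)\ge\beta(u)$.*

*Proof* By $(K_1)$, $\sup_{\lambda\ge0}L_P(x,\lambda,c)$ equals $f(x)$ for feasible $x$ and $+\infty$ otherwise. Hence
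$$\inf_xL_P(x,\lambda^*,c)\le\beta(u)\le\sup_{\lambda\ge0}L_P(x^*,\lambda,c).$$
The pair is a saddle point exactly when both inequalities are equalities. □

For the quadratic kernel,

$$L_Q(x,\lambda,c)=f(x)+\min_{w\ge g(x)-u}\Big\{\lambda^Tw+\frac c2\|w\|^2\Big\}.\tag1$$

Thus $\lambda$ forms a global saddle point of $L_Q$ with one, and then with every, solution of $(P_u)$ if and only if

$$\beta(u+w)\ge\beta(u)-\lambda^Tw-\frac c2\|w\|^2\qquad\forall\,w\in\mathbb R^m.\tag2$$

Inequality (2) forces $\lambda\ge0$, and it forces $\lambda=-\nabla\beta(u)$ when the gradient exists. Let $c^*(u)\in[0,+\infty]$ be the infimum of those $c>0$ for which (2) holds with some $\lambda$.

### 2.2 Regular right-hand sides

Let $\bar\beta(v)=\beta(\max\{v,0\})$, with the maximum taken componentwise. This function is bounded and nonincreasing. Moreover, $\bar\beta\le\beta$, with equality on $\mathbb R^m_+$.

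**Definition 2** For $M>0$, a point $u\in U$ is $M$-regular if there exists $\lambda^*$ such that

$$|\bar\beta(u+w)-\beta(u)+\lambda^{*T}w|\le\frac M2\|w\|^2\qquad\forall\,w\in\mathbb R^m.\tag3$$

It is regular if it is $M$-regular for some $M$.

An $M$-regular point has $c^*(u)\le M$. Since $\bar\beta$ is bounded, $u$ is regular as soon as $\beta(u+w)=\beta(u)-\lambda^{*T}w+O(\|w\|^2)$ as $w\to0$.

The next lemma is a quantitative form of the fact that almost every problem is calm [5].

**Lemma 2** *Let $h:\mathbb R^m\to\mathbb R$ be bounded and nonincreasing in each variable. There is a constant $C$ such that, for every $\Lambda>0$, all $u\in U$ outside a set of measure at most $C/\Lambda$ satisfy*

$$|h(v)-h(u)|\le\Lambda\|v-u\|\qquad\forall\,v\in\mathbb R^m.\tag4$$

*Proof* With $s=\|v-u\|$, we have $|h(v)-h(u)|\le h(u-s\mathbf 1)-h(u+s\mathbf 1)$. On each line parallel to $\mathbf 1$, apply the Hardy–Littlewood maximal inequality to the Stieltjes measure of $-h$. The points at which the last difference exceeds $\Lambda s$ for some $s>0$ have length at most $C/\Lambda$. Monotone functions are measurable and rational $s$ suffice, so Fubini's theorem completes the proof. □

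**Lemma 3** *Let $D\subseteq U$ be open and convex. Suppose that for each $v\in D$ there exists $\lambda$ with*

$$\beta(v+w)\le\beta(v)-\lambda^Tw+\frac M2\|w\|^2+o(\|w\|^2).\tag5$$

*Then $\beta-\frac M2\|\cdot\|^2$ is concave on $D$.*

*Proof* Fix $\varepsilon>0$. Restrict $\beta-\frac{M+\varepsilon}2\|\cdot\|^2$ to a segment in $D$ and subtract its affine interpolant. If the resulting function took a negative value, lower semicontinuity would give an interior minimizer. By (5), small symmetric second differences at that point would be negative, which is impossible. Now let $\varepsilon\to0$. □

## 3 Existence theorem of global saddle points

### 3.1 Two sources of regularity

The first source is the familiar semiconcavity of $\beta$ under linear independence.

**Lemma 4** *Let $f,g\in\mathrm{Lip}(2)$. Suppose that $\beta$ is continuous at $u\in U$ and that the active constraint gradients are linearly independent at every solution of $(P_u)$. Then almost every point of some neighborhood of $u$ is regular.*

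*Proof* By continuity, limits of solutions of $(P_v)$ as $v\to u$ solve $(P_u)$. Compactness of $K$ therefore gives a ball $D$ around $u$ and $\delta>0$ with the following property. If $v\in D$ and $x$ solves $(P_v)$ with active set $I$, then $\|Dg_I(x)^Ty\|\ge\delta\|y\|$ for all $y$. In particular, the Kuhn–Tucker multiplier $\lambda$ at $x$ is uniformly bounded.

For small $w$, the inverse function theorem gives $x(w)$ with $g_I(x(w))=v_I+w_I$ and $\|x(w)-x\|\le2\|w\|/\delta$. This point is feasible for $(P_{v+w})$. The gradient of $f+\lambda^Tg$ is Lipschitz near $K$ and vanishes at $x$, so
$$f(x(w))\le f(x)-\lambda^Tw+C\|w\|^2.$$
Thus (5) holds on $D$ with a fixed $M$. By Lemma 3 and Alexandrov's theorem, $\beta$ has a second-order expansion almost everywhere in $D$. □

The second source is the sparseness of the critical values of a very smooth objective. Estimates of this kind go back to Yomdin [21,22] and to Bates and Norton [2]. We prove the endpoint form that we need.

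We use three standard facts about semialgebraic sets and maps depending on parameters [9]. A semialgebraic map has a section over its image that is semialgebraic in the parameters as well. The sets of a semialgebraic family meet lines in a uniformly bounded number of intervals, counting points as intervals. A semialgebraic map on a subset of $\mathbb R^p$ is $C^2$ near almost every point of its domain.

**Lemma 5** *Let $f\in\mathrm{Lip}(2n)$. There is a constant $C$ such that any values $t_0<\dots<t_N$ taken by $f$ at critical points in $K$ satisfy*
$$\sum_{j=1}^N(t_j-t_{j-1})^{1/2}\le C.$$

*Proof* Choose one critical point for each value, and call this finite set $Z$. Fix a half-open cube $Q_0\supset K$ and consider its dyadic subcubes. On a cube $Q$ of side $r$, the Taylor polynomial $T$ of $f$ of degree $2n-1$ at the center satisfies
$$|f-T|\le Cr^{2n},\qquad\|\nabla f-\nabla T\|\le Cr^{2n-1}.$$

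The image under $T$ of $\{x\in Q\mid\|\nabla T(x)\|\le Cr^{2n-1}\}$ consists of a bounded number of intervals. A semialgebraic section over this image has speed at least $r^{1-2n}/C$ almost everywhere. Its length is at most $Cr$, since its coordinates have a bounded number of monotone pieces. Hence there is a constant $N_0$ such that:

(i) $f(Z\cap Q)$ is covered by $N_0$ intervals of length $Cr^{2n}$.

Call $Q$ *occupied* if it meets $Z$, and *full* if all its descendants $\nu$ generations down are occupied. Fix $\nu\ge1$ so large that, on a full cube, every polynomial $R$ of degree less than $2n$ satisfies $\sup_Q|R|\le2\max_{Z\cap Q}|R|$. This is possible because $\sup_Q\|\nabla R\|\le(C/r)\sup_Q|R|$. Applying this to the partial derivatives of $T$ gives:

(ii) On the closure of a full cube, $f$ oscillates by at most $Cr^{2n}$.

We build a graph on the points of $Z$ and corners of dyadic cubes, where an edge $xy$ costs $|f(x)-f(y)|^{1/2}$. Start at a generation in which each cube contains at most one point of $Z$, and process the occupied cubes from small to large. After $Q$ is processed, we require two properties:

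- The set $Z\cap Q$ meets at most $N_0$ components.
- If $Q$ or its parent is full, then $Z\cap Q$ and the corners of $Q$ lie in one component.

A full cube needs no new edges, since all its children are occupied and have its center as a common corner. If $Q$ is not full, then $Z\cap Q$ meets at most $2^nN_0$ components. By (i), at most $2^nN_0$ edges of cost at most $Cr^n$ reduce this number to $N_0$. If the parent is full, (ii) lets us join these components and the corners with at most $N_0+2^n$ further edges of cost at most $Cr^n$.

The total cost is thus at most $C\sum\operatorname{meas}Q$, summed over occupied cubes that are not full. Each such cube contains a maximal unoccupied dyadic cube at most $\nu$ generations below it. Maximal unoccupied cubes are disjoint, and each is used at most $\nu$ times. The sum is therefore at most $\nu2^{\nu n}\operatorname{meas}Q_0$. At most $N_0$ more edges connect all of $Z$.

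We have obtained a connected graph of bounded cost whose values include all the $t_j$. Among connected graphs on a finite subset of $\mathbb R$, the path through consecutive values is the cheapest, because each of its edges is the unique cheapest edge across a cut. Deleting the extra values does not increase the cost of this path, since the square root is subadditive. □

### 3.2 A self-similar family of problems

Our counterexamples use a construction in the spirit of Whitney [20]. Fix an integer $q\ge2$, and put $B=q^n$ and $\rho=1/(2q)$. Divide $Y=[0,1]^n$ into cells of side $1/q$, numbered $0,\dots,B-1$. Let $Y_e$ be the closed cube of side $\rho$ concentric with cell $e$.

Choose smooth $\chi_e,\tilde\chi_e:\mathbb R^n\to[0,1]$, compactly supported in the interior of cell $e$, with $\tilde\chi_e=1$ on $Y_e$ and $\chi_e=1$ on the support of $\tilde\chi_e$. Set
$$G=\sum_ee\chi_e,\qquad F=-\sum_ee\tilde\chi_e.$$
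Then $(G,F)=(e,-e)$ on $Y_e$, and $0\ge F\ge-\lfloor G\rfloor$ everywhere.

Let the digit set $E$ be $\{0,\dots,B-1\}$ or $\{1,\dots,B-1\}$. Repeating the subdivision inside each $Y_e$ assigns to every word $\omega\in E^j$ a cube $Y_\omega$ of side $\rho^j$. Let $A_\omega$ be the homothety of $Y_\omega$ onto $Y$. For $0<\sigma,\tau\le1/B$, define

$$g=g_\infty+\sum_{j\ge1}\sigma^j\sum_{\omega\in E^{j-1}}G\circ A_\omega,\qquad f=\sum_{j\ge1}\tau^j\sum_{\omega\in E^{j-1}}F\circ A_\omega,\tag6$$

where $g_\infty\ge0$ is smooth, coercive and zero on $Y$. This problem has one constraint and satisfies Assumptions 1 and 2 with $\alpha=1$. More constraints can be added by setting $g_i\equiv-1$.

For a sequence $\omega$ of digits in $\{0,\dots,B-1\}$, write
$$u_\omega=\sum_j\omega_j\sigma^j,\qquad b_\omega=-\sum_j\omega_j\tau^j.$$
Finite words are padded with zeros. In the lexicographic order, $u_\omega$ is nondecreasing and $b_\omega$ is nonincreasing.

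**Lemma 6**

(a) *If $\sigma<\rho^k$ and $\tau<\rho^\ell$, then $g\in\mathrm{Lip}(k)$ and $f\in\mathrm{Lip}(\ell)$.*

(b) *For every infinite sequence $\omega$ of digits in $E$, some point has $(g,f)=(u_\omega,b_\omega)$.*

(c) *Every $x$ has a digit sequence $\omega(x)$ with $g(x)\ge u_{\omega(x)}$ and $f(x)\ge b_{\omega(x)}$. If $0\notin E$, a zero in $\omega(x)$ is followed only by zeros.*

*Proof* The terms with the same $j$ in (6) have disjoint supports. The $i$-th derivatives of their sum in $g$ are $O(\sigma^j\rho^{-ij})$. By interpolation, the $\mathrm{Lip}(k)$ norm of this sum is $O((\sigma\rho^{-k})^j)$. The same argument applies to $f$, which proves (a).

For (b), take the common point of the nested cubes determined by $\omega$. This also defines $\omega(x)$ for such points. For any other $x\in Y$, let $\omega$ be the longest word with $x\in Y_\omega$, and append the digit $\lfloor G(A_\omega x)\rfloor$ followed by zeros. For $x\notin Y$, take the zero sequence. This proves (c). □

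### 3.3 The smoothness criterion

**Theorem 1** *Let $n\ge2$, $m\ge1$ and $k,\ell\ge2$.*

(a) *Suppose that (S) holds, that $f\in\mathrm{Lip}(\ell)$ and $g\in\mathrm{Lip}(k)$, and that Assumptions 1 and 2 are satisfied. Then almost every $u\in U$ is regular. For such $u$, one multiplier $\lambda^*$ makes $(x^*,\lambda^*)$ a global saddle point of $L_Q$ for every solution $x^*$ of $(P_u)$ and all sufficiently large $c$.*

(b) *If (S) fails, there are $f\in\mathrm{Lip}(\ell)$ and $g\in\mathrm{Lip}(k)$ satisfying Assumptions 1 and 2 such that $c^*(u)=+\infty$ for almost every $u\in U$.*

*Proof* (a) We use Bates' form of Sard's theorem [1]: for $p<n$, the critical values of a $C^{n-p,1}$ map $\mathbb R^n\to\mathbb R^p$ have measure zero. For $p\ge n$, this is true of every $C^1$ map.

*Case 1: $k\ge n$.* For almost every $u$, the vector $u_I$ is a noncritical value of $g_I$ for every nonempty index set $I$. By Lemma 2, $\beta$ is also continuous at almost every $u$. Lemma 4 and a countable covering give the result.

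*Case 2: $\ell\ge2n$, and $m=1$ or $k\ge n-1$.* Let
$$V=\{f(x)\mid x\in K,\ \nabla f(x)=0\}\cup\{f_*,\beta(0)\}.$$
This set is compact, and it is null by Sard's theorem. Let $(a_j,b_j)$ be its complementary intervals in $[f_*,\beta(0)]$, and put $\delta_j=b_j-a_j$. Lemma 5 gives $\sum_j\sqrt{\delta_j}<\infty$. Therefore
$$\Psi(t)=\sum_{j:\,a_j<t}\sqrt{\delta_j}+\sum_{j:\,b_j\le t}\sqrt{\delta_j}$$
is bounded and nondecreasing.

Let $t\in V$ and $t'\in[f_*,\beta(0)]$. Each complementary interval that meets the segment between $t$ and $t'$ contributes at least $\sqrt{\delta_j}$ to $|\Psi(t')-\Psi(t)|$. These intervals cover the segment up to a null set. Hence

$$|t'-t|\le|\Psi(t')-\Psi(t)|^2.\tag7$$

For almost every $u$, inequality (4) holds with some $\Lambda$ for both $h=\bar\beta$ and $h=\Psi\circ\bar\beta$. Also, for almost every $u$, the vector $u_I$ is a noncritical value of $g_I$ whenever $|I|\ge2$. Fix $u$ with these properties.

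If $\beta(u)\in V$, then (7) and (4) give
$$|\bar\beta(u+w)-\beta(u)|\le\Lambda^2\|w\|^2.$$
So $u$ is regular, with $\lambda^*=0$.

If $\beta(u)\notin V$, every solution $x$ of $(P_u)$ has $\nabla f(x)\ne0$. Linear independence at $x$ can fail only if exactly one constraint is active and its gradient vanishes. In that event, moving from $x$ along $-\nabla f(x)$ would lower $f$ to first order while violating the constraint only to second order. This contradicts (4) for $\bar\beta$. Thus Lemma 4 applies at $u$, and almost every point of this second kind is regular too.

(b) If (S) fails, one of the following two cases occurs.

*Case 1: $k<n$ and $\ell<2n$.* In (6), take $E=\{0,\dots,B-1\}$, $\sigma=1/B$ and $\tau=2/B^2$. For large $q$, we have $\sigma<\rho^k$ and $\tau<\rho^\ell$, so the data have the required smoothness.

For $u\in(0,1)$, let $\omega$ be its base-$B$ expansion that does not end in a string of digits $B-1$. It is the lexicographically largest sequence with $u_\omega\le u$. By Lemma 6, $\beta(u)=b_\omega$.

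On a half-open $B$-adic interval of length $B^{-j}$, the function $\beta$ therefore oscillates by at most $\tau^j=o(B^{-j})$. So $\beta'(u)=0$ at every point of differentiability, and by monotonicity these points have full measure.

Adding $B^{-j}$ to $u$ raises one digit in a position $i\le j$ by one, and changes the digits in positions $i+1,\dots,j$ from $B-1$ to $0$. Since $B\tau\le1$, it follows for large $j$ that

$$\beta(u)-\beta(u+B^{-j})\ge\tau^j=2^j(B^{-j})^2.\tag8$$

Where $\beta'(u)=0$, inequality (2) requires $\lambda=0$. It then contradicts (8) for every $c$.

*Case 2: $m\ge2$ and $k<n-1$.* Apply Case 1 in dimension $n-1$ with $\ell=k$. This gives $\tilde f,\tilde g\in\mathrm{Lip}(k)$ with perturbation function $\tilde\beta$. For $x=(x',x_n)$, put
$$f(x)=e^{x_n},\qquad g_1(x)=\tilde g(x'),\qquad g_2(x)=\tilde f(x')-x_n.$$
Assumptions 1 and 2 hold with $\alpha=1$, and $\beta(u)=\exp(\tilde\beta(u_1)-u_2)$. Where $\tilde\beta'(u_1)=0$, inequality (2) requires $\lambda_1=0$ and again contradicts (8). □

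**Remark 1** Take $E=\{0,\dots,B-1\}$, $\sigma=1/B<\rho^2$ and $\tau<\rho^{2n}$ in (6), which is possible for $n\ge3$. For every $u\in U$, the solution supplied by Lemma 6(b) has an active constraint with zero gradient. So the Mangasarian–Fromovitz constraint qualification fails for every $u$. Moreover, $\beta$ jumps on a dense set. Theorem 1(a) nevertheless gives a global saddle point for almost every $u$.

## 4 The size of the penalty parameter

In Sects. 4.1 and 4.2, we assume $f\in\mathrm{Lip}(2)$ and $g\in\mathrm{Lip}(k)$ with $k>n$.

### 4.1 A second-order quantitative Sard lemma

Yomdin [21] estimated near-critical values by means of Taylor polynomials and semialgebraic geometry. We follow this approach. The additional step is to control the second derivative of a local right inverse of the constraints, with a separate bound in the direction of $\nabla f$.

Let $T:\mathbb R^n\to\mathbb R^p$ be a polynomial map, $Q$ a closed cube of side $r$, $b\in\mathbb R^n$, $0<d\le\alpha$ and $\Lambda>0$.

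**Definition 3** A point $x\in Q$ is liftable if there is a quadratic map $\gamma:\mathbb R^p\to\mathbb R^n$ with
$$\gamma(0)=x,\qquad T(\gamma(z))=T(x)+z+o(\|z\|^2),$$
whose derivatives $\gamma',\gamma''$ at $0$ satisfy

$$\|\gamma'\|\le\frac rd,\qquad\|\gamma''\|\le\frac r{d^2},\qquad\Big(\|b^T\gamma'\|\le\Lambda\ \Longrightarrow\ \|b^T\gamma''\|\le\frac\Lambda d\Big).\tag9$$

**Lemma 7** *Let $S$ be the image under $T$ of the points of $Q$ that are not liftable. The points of $[0,\alpha]^p$ within distance $4d$ of $S$ in the maximum norm have measure at most $Cd$. The constant depends only on $n$, $p$, $\alpha$ and the degree of $T$.*

*Proof* Treat the coefficients of $T$, together with $Q,b,d,\Lambda$, as parameters. Liftability is a semialgebraic condition. We can therefore choose a section $\xi:S\to Q$, semialgebraic in all the variables, such that $T(\xi(v))=v$ and $\xi(v)$ is not liftable.

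Near almost every $v\in S$, the map $\xi$ is defined and $C^2$. Its second-order Taylor polynomial at $v$ must violate (9). Consider the first of the three conditions that fails. It yields a scalar function $\varphi$, an index $i$ and a number $A$ with

$$|\varphi(v)|\le A,\qquad|\partial_i\varphi(v)|>\frac A{Cd}.\tag{10}$$

For the first condition, $\varphi$ is a coordinate of $\xi$ measured from the center of $Q$, and $A=r$. For the second, $\varphi$ is an entry of $\xi'$, and $A=r/d$. For the third, $\varphi$ is an entry of $b^T\xi'$, and $A=\Lambda$.

There are a bounded number of choices of $(\varphi,i)$. For each choice, the points near which $\xi$ is $C^2$ and at which (10) holds form a bounded number of intervals on every line parallel to the $i$-th axis. On each interval, $\varphi$ is monotone, so the interval has length at most $Cd$. Fubini's theorem gives
$$\operatorname{meas}\big(S\cap[-4\alpha,5\alpha]^p\big)\le Cd.$$

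Now thicken this set by $[-4d,4d]$ in one coordinate direction at a time. All the intermediate sets belong to fixed semialgebraic families, so they meet each line in a bounded number of intervals. Each of the $p$ steps therefore adds measure at most $Cd$. □

For $0<d\le\alpha$, put
$$r=(d/C_1)^{1/k},\qquad\Lambda_d=r^2/d.$$
Cover $K$ by at most $Cr^{-n}$ cubes $Q$ of side $r$ that meet $K$. Let $T_Q$ be the Taylor polynomial of $g$ of degree $\lceil k\rceil-1$ at the center of $Q$, and let $b_Q$ be the gradient of $f$ there. Since $k>2$, we can fix $C_1\ge\alpha$ so large that

$$\|D^i(g-T_Q)\|\le\frac d{2r^i}\quad\text{on }Q,\qquad i=0,1,2.\tag{11}$$

If $g$ is polynomial, we may instead take $r=1$ and $T_Q=g$ for all $d$.

Fix $C_2$ such that $\nabla f$ is $C_2$-Lipschitz near these cubes and $\|\nabla f-b_Q\|\le C_2r$ on $Q$. Put
$$C_3=12(1+C_2),\qquad M_d=C_3\Lambda_d/d.$$

For each $Q$ and each nonempty $I\subseteq\{1,\dots,m\}$, let $S_{Q,I}$ be the set of Lemma 7 for $T=(T_Q)_I$, $b=b_Q$ and $\Lambda=(2+C_2)\Lambda_d$. Let $\Sigma_d$ consist of those $v$ for which some $v_I$ is within distance $d$ of some $S_{Q,I}$ in the maximum norm.

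**Lemma 8** *For every $v\in U\setminus\Sigma_d$, there exists $\lambda(v)\ge0$ such that*
$$\beta(v+w)\le\beta(v)-\lambda(v)^Tw+O(\|w\|^2).$$
*If $\|\lambda(v)\|\le\Lambda_d$, then (5) holds with $\lambda=\lambda(v)$ and $M=M_d$.*

*Proof* Let $x\in Q$ solve $(P_v)$ with active set $I$. If $I$ is empty, take $\lambda(v)=0$. Otherwise, (11) shows that $(T_Q)_I(x)\notin S_{Q,I}$, so $x$ is liftable by some $\gamma$.

Put $\Gamma(z)=g_I(\gamma(z))-v_I$. From (9) and (11),
$$\Gamma(0)=0,\qquad\|\Gamma'(0)-\mathrm{Id}\|\le\tfrac12,\qquad\|\Gamma''(0)\|\le1/d.$$
Define $\lambda=\lambda(v)$ by $\lambda_I^T\Gamma'(0)=-\nabla f(x)^T\gamma'$ and $\lambda_i=0$ for $i\notin I$.

For small $w$, solve $\Gamma(z)=w_I$. Then $\|z\|\le(2+o(1))\|w\|$, and $\gamma(z)$ is feasible for $(P_{v+w})$. The linear terms cancel in the expansion of $f\circ\gamma+\lambda_I^T\Gamma$, so
$$f(\gamma(z))-f(x)+\lambda^Tw\le\frac12\Big(\frac{C_2r^2}{d^2}+\|\nabla f(x)^T\gamma''\|+\frac{\|\lambda\|}d\Big)\|z\|^2+o(\|z\|^2).$$
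This proves the first assertion, with $\lambda\ge0$ because $\beta$ is nonincreasing.

If $\|\lambda\|\le\Lambda_d$, then $\|b_Q^T\gamma'\|\le\frac32\|\lambda\|+C_2r^2/d\le\Lambda$. By (9),
$$\|\nabla f(x)^T\gamma''\|\le\frac\Lambda d+\frac{C_2r^2}{d^2}=(2+2C_2)\frac{\Lambda_d}d.$$
The expression in parentheses is therefore at most $M_d/4$, which gives (5). □

### 4.2 The upper bound

We need a standard weak-type estimate for convex functions. For a cube $D$, let $sD$ denote the open concentric cube whose side is $s$ times as long.

**Lemma 9** *Let $D\subset\mathbb R^m$ be a cube of side $d$, and let $\psi$ be convex and $A$-Lipschitz on $3D$. For $M>0$, all $u\in D$ outside a set of measure at most $CAd^{m-1}/M$ are points of differentiability with*
$$R(w):=\psi(u+w)-\psi(u)-\nabla\psi(u)^Tw\le\frac M2\|w\|^2\qquad(\|w\|<d/2).$$
*Here $C$ depends only on $m$.*

*Proof* The Laplacian $\mu$ of $\psi$ is a nonnegative measure on $3D$ of mass at most $CAd^{m-1}$. Let $\mu^*$ be its maximal function. The mean of $R$ over the sphere of radius $s<d$ is a constant multiple of
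$$\int_0^s t^{1-m}\mu(\{v\mid\|v-u\|<t\})\,dt\le C\mu^*(u)s^2.$$
By convexity, $R(w)$ is at most the mean of $R$ over the ball of radius $\|w\|$ around $w$. Since $R\ge0$, it follows that $R(w)\le C\mu^*(u)\|w\|^2$. The maximal inequality completes the proof. □

**Theorem 2** *Suppose that Assumptions 1 and 2 are satisfied, $f\in\mathrm{Lip}(2)$, and $g\in\mathrm{Lip}(k)$ with $k>n\ge2$. Let $\theta=(k-n)/(2k-2)$. Then there is a constant $C$ such that*
$$\operatorname{meas}\{u\in U\mid u\text{ is not }M\text{-regular}\}\le CM^{-\theta}\qquad\forall\,M>0.$$
*In particular, $\operatorname{meas}\{u\in U\mid c^*(u)>c\}\le Cc^{-\theta}$. If $g$ is polynomial, these bounds hold with $\theta=1/2$.*

*Proof* Put $\kappa=1/(40m^{3/2}C_3)$. Call a dyadic subcube $D$ of $U$, of side $d=2^{-j}\alpha$, *good* if both of the following hold:

- $5D\subseteq U\setminus\Sigma_d$.
- Some point of $D$ satisfies (4) for $h=\bar\beta$ with constant $\kappa\Lambda_d$.

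Call the other cubes *bad*. Since $r\le1$ and $n\ge2$, Lemmas 2 and 7 bound the total measure of the bad cubes of side $d$ by

$$C\big(d+dr^{-n}+dr^{-2}\big)\le Cdr^{-n}\le CM_d^{-\theta}.\tag{12}$$

The last inequality uses $d=C_1r^k$, or $r=1$ in the polynomial case.

Let $D$ be good. We first show that

$$\mathbf 1^T\lambda(v)\le\Lambda_d\qquad\forall\,v\in3D.\tag{13}$$

Suppose that this fails at $v$. Put $\delta=\Lambda_d/(2mM_d)=d/(2mC_3)$, and minimize the lower semicontinuous function
$$\phi(s)=\beta(v+s\mathbf 1)+\Lambda_ds-mM_ds^2$$
over $[0,\delta]$. All the points $v+s\mathbf 1$ lie in $5D$. By Lemma 8, $s=0$ is not a minimizer.

At an interior minimizer $s$, Lemma 8 forces $\mathbf 1^T\lambda(v+s\mathbf 1)=\Lambda_d-2mM_ds\le\Lambda_d$. Its second assertion then gives
$$\phi(s+t)\le\phi(s)-\tfrac12mM_dt^2+o(t^2),$$
which is impossible. Hence $\phi(\delta)<\phi(0)$, that is,
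$$\beta(v)-\beta(v+\delta\mathbf 1)>\frac{\Lambda_dd}{4mC_3}.$$
But (4) bounds the oscillation of $\beta$ on $5D$ by $10\sqrt m\,\kappa\Lambda_dd=\Lambda_dd/(4mC_3)$. This contradiction proves (13).

By (13) and Lemmas 3 and 8, the function $\psi(v)=\frac{M_d}2\|v-v_D\|^2-\beta(v)$, where $v_D$ is the center of $D$, is convex and $CM_dd$-Lipschitz on $3D$.

Let $M\ge8M_d$. For $u\in D$, $\lambda^*=\lambda(u)$ and $\|w\|<d/2$, convexity of $\psi$ gives the upper bound in (3). Lemma 9 gives the lower bound, except for $u$ in a set of measure at most $C(M_d/M)\operatorname{meas}D$. For $\|w\|\ge d/2$, inequalities (4) and (13) give
$$|\bar\beta(u+w)-\beta(u)+\lambda(u)^Tw|\le\kappa\Lambda_d(\|w\|+2\sqrt m\,d)+\Lambda_d\|w\|\le2\Lambda_d\|w\|\le\frac M2\|w\|^2.$$
Thus all but a fraction $CM_d/M$ of the good cube $D$ consists of $M$-regular points.

We may assume $M\ge8M_\alpha$, since smaller $M$ are covered by enlarging $C$. Let $\bar d$ be the smallest dyadic side with $8M_{\bar d}\le M$. Up to a null set, $U$ is covered by the bad cubes of side $\bar d$ and the maximal good cubes of side at least $\bar d$. The cube $U$ itself is bad, so every maximal good cube has a bad parent. The numbers $M_d$ form a geometric progression. By (12), the points that are not $M$-regular therefore have measure at most
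$$CM_{\bar d}^{-\theta}+\frac CM\sum_{d\ge\bar d}M_d^{1-\theta}\le CM^{-\theta}.\qquad□$$

**Remark 2** Measuring the set where a function cannot be touched by paraboloids of a given opening is familiar from elliptic regularity theory [4]. In Theorem 2, the required control comes from the monotonicity of $\beta$ and from Lemma 7.

### 4.3 Optimality of the exponent

**Theorem 3** *Let $k>n\ge2$, $m\ge1$ and $\theta'>(k-n)/(2k-2)$. There are $f\in C^2$ and $g\in\mathrm{Lip}(k)$ satisfying Assumptions 1 and 2 such that*
$$\operatorname{meas}\{u\in U\mid c^*(u)>c\}\ge c^{-\theta'}$$
*for all sufficiently large $c$.*

*Proof* It suffices to treat $m=1$. In (6), take $E=\{1,\dots,B-1\}$ and $\sigma=\tau=\rho^k/2$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,1)$, nondecreasing on $[0,\frac14]$ and equal to $1$ on $[\frac14,\frac34]$. With $\eta=\rho^2/2$ and $\varepsilon_j=\tau^j/100$, put
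$$W_j(s)=-\eta^j\zeta(s)\big(\varepsilon_js+\varepsilon_j^2\sin(s/\varepsilon_j)\big).$$
Then $-\tau^j\le W_j\le0$, and $W_j$ is nonincreasing on $[0,\frac34]$. Use the objective
$$\hat f=f+\sum_{j\ge1}\sum_{\omega\in E^{j-1}}W_j\circ G\circ A_\omega.$$
The $j$-th inner sum has $C^2$ norm $O(\eta^j\rho^{-2j})=O(2^{-j})$, so $\hat f\in C^2$. The term of a word $\omega$ is nonzero only where $0<G(A_\omega x)<1$, and there $\omega(x)=\omega$. In particular, at most one added term is nonzero at any point.

Fix $\omega\in E^{j-1}$ and $s\in(0,\frac34)$. We claim that

$$\beta(u_\omega+\sigma^js)=b_\omega+W_j(s).\tag{14}$$

A point with $G(A_\omega x)=s$ is feasible and has this objective value. Conversely, let $x$ be feasible, and let $\omega1$ denote $\omega$ followed by the digit $1$. Then $u_{\omega(x)}<u_{\omega1}$, so Lemma 6(c) gives $\omega(x)\le\omega$. There are three possibilities.

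- If no added term is nonzero at $x$, then $\hat f(x)\ge b_{\omega(x)}\ge b_\omega$.
- If the term of a word $\omega'<\omega$ is nonzero, then $\omega'1\le\omega$ and $\hat f(x)\ge b_{\omega'1}\ge b_\omega$.
- If the term of $\omega$ is nonzero, then $G(A_\omega x)\le s$ and $\hat f(x)\ge b_\omega+W_j(s)$.

This proves (14).

For $s\in(\frac14,\frac34)$, it follows that $\beta''(u_\omega+\sigma^js)=(\eta/\sigma^2)^j\sin(s/\varepsilon_j)$. The sine is at most $-\frac12$ on a set of $s$ of measure at least $\frac18$. Inequality (2) requires $\beta''(u)\ge-c$, and the intervals belonging to different words in $E^{j-1}$ are disjoint. Hence
$$\operatorname{meas}\Big\{u\in U\ \Big|\ c^*(u)\ge\tfrac12(\eta/\sigma^2)^j\Big\}\ge\tfrac18(B-1)^{j-1}\sigma^j.$$

For large $c$, the measure of $\{c^*>c\}$ is therefore at least a positive constant times $c^{-\theta_q}$, where
$$\theta_q=\frac{-\ln((B-1)\sigma)}{\ln(\eta/\sigma^2)}\longrightarrow\frac{k-n}{2k-2}\qquad(q\to\infty).$$
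Choose $q$ with $\theta_q<\theta'$. □

## 5 Multiplier algorithm based on $L_Q$

We now consider the classical multiplier algorithm with a penalty update of the usual kind [3,13]. The multipliers are not truncated. As in the multiplier algorithms of [19], we assume that the global minimizers in Step 1 exist.

**Algorithm 1**

Step 0. Choose $\lambda^0\ge0$ and $c_0>0$. Set $j:=0$.

Step 1. Find a global minimizer $x^j$ of $L_Q(\cdot,\lambda^j,c_j)$.

Step 2. Compute
$$w^j=\max\{g(x^j)-u,\,-\lambda^j/c_j\},\qquad\lambda^{j+1}=\lambda^j+c_jw^j.$$

Step 3. If $j=0$ or $\|w^j\|\le\frac12\|w^{j-1}\|$, put $c_{j+1}=c_j$. Otherwise put $c_{j+1}=10c_j$. Set $j:=j+1$ and return to Step 1.

Let $c_\infty=\sup_jc_j$.

**Theorem 4** *Suppose that Assumptions 1 and 2 are satisfied and $u\in U$.*

(a) *If $c_\infty<\infty$, then $\{x^j\}$ is bounded, all its limit points solve $(P_u)$, and $\lambda^j$ converges R-linearly to a multiplier satisfying (2) with $c=c_\infty$. In particular, $c^*(u)\le c_\infty$.*

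(b) *If $u$ is $M$-regular, then*
$$c_\infty\le C\max\Big\{M,\ \big(\min_iu_i\big)^{-2}\Big\},$$
*where $C$ depends only on $\lambda^0$, $c_0$, $\alpha$ and $\Delta=\beta(0)-f_*$.*

*Proof* By (1), $x^j$ solves $(P_{u+w^j})$, and

$$w^j\ \text{ minimizes }\ \beta(u+w)+(\lambda^j)^Tw+\frac{c_j}2\|w\|^2.\tag{15}$$

(a) The test in Step 3 is eventually always passed. So $w^j\to0$ and $\lambda^j$ converges, both R-linearly, and $x^j\in K$ for large $j$. Comparison with $w=0$ in (15), together with lower semicontinuity, gives $f(x^j)=\beta(u+w^j)\to\beta(u)$. Hence limit points of $\{x^j\}$ are optimal. Passing to the limit in (15) gives (2).

(b) Comparison with $w=0$ also gives $\|\lambda^{j+1}\|^2\le\|\lambda^j\|^2+2c_j\Delta$. Consider a maximal run of iterations with the same parameter $c$. Let $A$ be the norm of its initial multiplier, and put $A'=\sqrt{2c\Delta}$.

After the first step of the run, the multiplier has norm at most $A+A'$. That step has length at most $2A+A'$. Each later step, except possibly the last, is at most half as long as its predecessor. Thus every multiplier produced in the run has norm at most $3A+3A'$. Since $3<\sqrt{10}$, induction over the runs gives
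$$\|\lambda^j\|\le C\sqrt{c_j}\qquad\forall\,j.$$

Taking $w=\lambda^*/M$ in (3) gives $\|\lambda^*\|^2\le2M\Delta$. Let $z=(\lambda^*-\lambda^j)/c_j$. There is therefore a threshold $\bar c=C\max\{M,(\min_iu_i)^{-2}\}$ such that $c_j\ge\bar c$ implies $c_j\ge50M$ and $u+z\ge0$.

For such $j$, compare $w^j$ with $z$ in (15). Using (3), $\beta\ge\bar\beta$ and $\beta(u+z)=\bar\beta(u+z)$, we obtain
$$c_j\|w^j-z\|^2\le M\big(\|z\|^2+\|w^j\|^2\big)\le M\big(3\|z\|^2+2\|w^j-z\|^2\big).$$
Put $e_j=\|\lambda^j-\lambda^*\|$. Since $\lambda^{j+1}-\lambda^*=c_j(w^j-z)$, it follows that $e_{j+1}\le e_j/4$.

If $c_{j-1}\ge\bar c$, then
$$c_j\|w^j\|\le\tfrac5{16}e_{j-1},\qquad c_{j-1}\|w^{j-1}\|\ge\tfrac34e_{j-1},$$
so the test is passed at iteration $j$. The parameter thus increases at most once after reaching $\bar c$. Hence $c_\infty\le100\max\{\bar c,c_0\}$, which proves (b). □

**Corollary 1** *For $k,\ell\ge2$, the following statements hold.*

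(a) *Under the hypotheses of Theorem 1(a), for almost every $u\in U$, Algorithm 1 keeps $c_j$ bounded and converges as in Theorem 4(a) from every starting point. If (S) fails, the problem of Theorem 1(b) has $c_j\to\infty$ in every run, for almost every $u\in U$.*

(b) *Under the hypotheses of Theorem 2, and for fixed $\lambda^0$ and $c_0$, the right-hand sides for which some run has $c_\infty>c$ have measure $O(c^{-\theta})$. The exponent $(k-n)/(2k-2)$ is optimal over $f\in C^2$ and $g\in\mathrm{Lip}(k)$.*

*Proof* Combine Theorem 4 with Theorems 1–3. For (b), note that $\{u\in U\mid\min_iu_i\le Cc^{-1/2}\}$ has measure $O(c^{-1/2})$ and that $\theta\le\frac12$. In the counterexamples, $L_Q$ is coercive in $x$, so Step 1 is well defined. □

**Remark 3** Theorem 6 of [19] obtains convergent multipliers from convergence of the whole primal sequence and linear independence at its limit, with $c_j\to\infty$. Under (S), and for almost every right-hand side, Corollary 1 needs neither hypothesis and keeps the penalty parameter bounded.

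## 6 Global saddle points of other augmented Lagrangians

In addition to $(K_1)$, assume:

$(K_2)$ $P(\cdot,t)$ is convex. The function $t\mapsto P_s'(0,t)$ maps $\mathbb R_+$ onto $\mathbb R_+$ and vanishes only at $t=0$. For $t>0$, $P(\cdot,t)$ is $C^2$ near $0$ and $P_{ss}''(0,t)>0$.

What matters is then the behavior of the kernel at a zero multiplier.

**Theorem 5** *Suppose that $P$ satisfies $(K_1)$ and $(K_2)$.*

(a) *Assume that each $P(\cdot,t)$ is bounded below, that $P(s,t)/s\to+\infty$ as $s\to+\infty$, and that*
$$0<\liminf_{s\downarrow0}\frac{P(s,0)}{s^2}\le\limsup_{s\downarrow0}\frac{P(s,0)}{s^2}<\infty.$$
*Under Assumptions 1 and 2, for each $u\in U$, the function $L_P$ has a global saddle point for some $c$ if and only if $L_Q$ does. Hence criterion (S) applies to $L_P$ as well.*

(b) *If $\liminf_{s\downarrow0}P(s,0)/s^2=0$, there is a problem with one linear constraint and a $C^2$ objective, satisfying Assumptions 1 and 2, for which $L_P$ has no global saddle point for any $c$ on a set of $u\in U$ of positive measure. If $P(s,0)=0$ for small $s>0$, the objective can be chosen in $C^\infty$.*

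*Proof* If $(x^*,t)$ is a global saddle point of $L_P$, Lemma 1 and monotonicity of the kernel give

$$\beta(u)\le\beta(u+w)+\frac1c\sum_{i=1}^mP(cw_i,t_i)\qquad\forall\,w\in\mathbb R^m.\tag{16}$$

(a) Near $s=0$, we have $P(s,t_i)=P_s'(0,t_i)s+O(s^2)$. So (16) gives an inequality of the form (2) for small $w$. Assumption 1 extends it to all $w$ after the penalty parameter is increased.

Conversely, let (2) hold with $\lambda$ and $\hat c$. Choose $t_i$ with $P_s'(0,t_i)=\lambda_i$, and put
$$q_i(s)=\min_{w\ge s}\{\lambda_iw+\hat cw^2/2\}.$$
There is $\kappa>0$ such that $P(s,t_i)\ge\lambda_is+\kappa s^2$ for small $s\ge0$, and also for small $s<0$ when $\lambda_i>0$. By convexity, $P(cs,t_i)/c$ is nondecreasing in $c$. Hence there is $s_0>0$ such that

$$P(cs,t_i)/c\ge q_i(s)\tag{17}$$

for $|s|\le s_0$ and all $c\ge\hat c/(2\kappa)$. When $\lambda_i=0$, both sides vanish for every $s\le0$. When $\lambda_i>0$ and $s<-s_0$, we have $q_i(s)\le q_i(-s_0)<0$, while the left side is at least $-C/c$. So (17) holds for all $s\le s_0$ once $c$ is large.

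If $g(x)-u\le s_0\mathbf 1$, then $L_P(x,t,c)\ge L_Q(x,\lambda,\hat c)\ge\beta(u)$. For all other $x$,
$$L_P(x,t,c)\ge f_*+\min_i\frac{P(cs_0,t_i)}c-\frac Cc,$$
which exceeds $\beta(u)$ for large $c$. Lemma 1 completes the proof of (a).

(b) Take $g(x)=x_1$ and $f(x)=h(x_1)+x_2^2+\dots+x_n^2$, where $h$ is nonincreasing, bounded below and tends to $+\infty$ at $-\infty$. Then $\beta=h$, and Assumptions 1 and 2 hold with $\alpha=1$. If $h'(u)=0$, inequality (16) forces $P_s'(0,t)=0$, and hence $t=0$. A saddle point would therefore give

$$h(u)-h(u+w)\le P(cw,0)/c\qquad\forall\,w.\tag{18}$$

Choose $s_j\downarrow0$ in $(0,1]$ with $P(s_j,0)\le100^{-j}s_j^2$, and put $d_j=s_j/j$. Let $\psi_j\ge0$ be smooth and $d_j$-periodic, with one bump of width $4^{-j}d_j$ and integral $32^{-j}d_j^2$ in each period. Rescaling a fixed bump gives $|\psi_j|+|\psi_j'|\le C2^{-j}$. We can thus choose $h\in C^2$ with $h'=-\sum_j\psi_j$ on $[0,2]$.

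The derivative $h'$ vanishes on a subset of $(0,1)$ of measure at least $1-2\sum_{j\ge1}4^{-j}=\frac13$. At such a point, (18) with $w=d_j$ and $j\ge c$ gives
$$32^{-j}\le100^{-j}j^2/c,$$
which is false for large $j$.

If $P(s,0)=0$ for small $s>0$, take instead a strictly decreasing $h\in C^\infty$ whose derivative vanishes on a Cantor set of positive measure in $(0,1)$. Then (18) fails at every point of that set. □

**Example 1** The essentially quadratic kernels $\min_{w\ge s}\{tw+\phi(w)\}$ of [18,19] fall under Theorem 5(a). Here $\phi$ is convex, $C^2$ and superlinear, with $\phi(0)=\phi'(0)=0<\phi''(0)$.

**Example 2** By $(K_1)$, $P(s,0)=0$ for $s\le0$. So every kernel that satisfies $(K_1)$ and $(K_2)$ and is twice differentiable in $s$ falls under Theorem 5(b). For the exponential kernel $t(e^s-1)$ and the modified barrier kernels $-t\ln(1-s)$ and $ts/(1-s)$, the counterexample is $C^\infty$.

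## 7 Conclusions

Under the usual boundedness assumptions, condition (S) is the exact smoothness requirement, among Hölder orders $k,\ell\ge2$, for the quadratic augmented Lagrangian to have global saddle points for almost every right-hand side. It is also the exact requirement for the classical multiplier algorithm with global subproblem solutions to keep its penalty parameter bounded almost everywhere. For $k>n$ and $C^2$ objectives, both the least admissible parameter and the parameter found by the algorithm have the worst-case tail exponent $(k-n)/(2k-2)$.

We have not determined how this exponent improves for smoother objectives. The constants in our estimates also depend on the dimension, and it would be useful to identify classes of problems for which this dependence is polynomial.
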